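# FINITE LENGTH AND EXACT STEPSIZE THRESHOLDS IN PROXIMAL METHODS WITH A SEPARATE STEPSIZE FOR EACH COORDINATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal minimization in $\mathbb R^n$ with a separable generalized distance and one stepsize per coordinate, placing no bound on the ratios of the stepsizes. The main theorem concerns objectives obtained by partially minimizing a polyhedral function plus a smooth function with positive definite Hessian, with the overall minimum attained. This class contains all solvable linear and convex quadratic programs and their duals. On it, the iterates have finite length and converge, whatever the separable distance and the positive stepsizes, even if the solution set is unbounded. For barrier distances on the orthant, we then determine exactly which lower limits $\alpha_i^k\ge\theta(x_i^k)$ make every limit point optimal for every convex objective. For the entropy, the condition is $\theta(s)/\log(1/s)\to\infty$ as $s\downarrow0$. Without rescaling, the exponential method of multipliers can fail on a linear program with all penalty parameters in $\{1,1+\epsilon\}$. Under a regularity assumption on the distance, the curvature rule of Silva, Eckstein, and Humes turns out to be the exact threshold for Q-linear convergence of the objective values on the class above. Finally, outside that class, the classical method of multipliers with unrestricted penalty parameters $\alpha_i^k\ge1$ can have oscillating multipliers. Without the Slater condition, it can converge to a nonoptimal point even though a Lagrange multiplier exists.

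**Key words.** proximal algorithms, multiplier methods, Bregman distances, φ-divergence, finite length, stepsize selection

**AMS subject classifications.** 90C25, 90C20, 65K05

## 1. Introduction

Consider the problem

$$\min_{x\in B} f(x), \tag{1.1}$$

where $f$ is a closed proper convex function on $\mathbb R^n$ and $B$ is a product of closed intervals with endpoints $-\infty\le a_i<b_i\le+\infty$. Given scalar distance-like functions $d_i$ and stepsizes $\alpha_i^k>0$, a separable proximal method computes

$$x^{k+1}=\arg\min_x\Big\{f(x)+\sum_{i=1}^n\frac1{\alpha_i^k}\,d_i(x_i,x_i^k)\Big\}. \tag{1.2}$$

When $f$ is the negative dual function of a convex program, (1.2) is a multiplier method, and $\alpha_i^k$ is the penalty parameter of the $i$th constraint.

With one stepsize for all coordinates, the convergence theory for quadratic and Bregman distances is classical [16, 7, 9]; see [1, 12] for recent developments. Separate stepsizes arise in the exponential method of multipliers of Tseng and Bertsekas [19] and in the methods of Ben-Tal and Zibulevsky [5]. Auslender, Teboulle, and Ben-Tiba [3] obtained full convergence for kernels containing a quadratic term, with the ratios of the stepsizes prescribed by the current iterate.

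Silva, Eckstein, and Humes [17] let the stepsizes vary independently of one another, subject only to

$$\alpha_i^k\ge c\max\{1,d_i''(x_i^k,x_i^k)\}, \tag{1.3}$$

where primes denote derivatives in the first argument. They proved that every limit point is optimal, and they obtained limit points from bounded level sets or, for multiplier methods, from the Slater condition. Their work raises three questions. Do the iterates converge? Is a rule like (1.3) needed, and what is the weakest one? Can the Slater condition be dropped?

The usual tools do not apply when the stepsize ratios are unbounded. Variable metric Fejér arguments [8] need control on the change of the metric. Arguments based on the Kurdyka–Łojasiewicz inequality [2] need the step to make a uniformly acute angle with a descent direction. We use only the fact that each coordinate moves against the sign of the corresponding component of a subgradient at the new point. Sections 2 and 3 show that this fact alone forces finite length on a class of objectives that includes quadratic programs and their duals.

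There are several precedents. In linear programming, a single step can be bounded by a multiple of the decrease in the objective, as in the analysis of affine scaling by Tseng and Luo [20]. With curvature, one gets only the square root of the decrease, which need not be summable. Luo and Tseng [13] proved convergence of coordinate descent for a similar class of objectives, but they used selection rules that guarantee a linear rate. Arbitrary stepsizes give no rate at all.

Closest in spirit are two results on products of projections taken in arbitrary order. Meshulam [15] proved boundedness for finitely many affine subspaces. Güntürk and Thao [10] proved finite length for finitely many linear subspaces, with relaxation parameters bounded away from $0$ and $2$. Induction over subfamilies, which we also use, is familiar from that literature. Here it must accommodate constraints, nonsmooth and nonquadratic terms, simultaneous moves, and arbitrarily short steps.

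In summary, this paper proves the following.

- Under Assumption 3.2 on $f$, every method (1.2) generates a sequence of finite length, with no condition on the stepsizes (Theorem 3.4 and Corollary 3.5). The limit need not be optimal.
- For barrier distances on the orthant, an explicit condition on a lower stepsize limit is necessary and sufficient for optimality of limit points on all convex problems (Theorem 4.3). It is already necessary for linear programs. For Bregman distances, it involves the slope of the kernel rather than its curvature.
- For regular barrier distances, growth at the rate of the curvature is necessary and sufficient for Q-linear convergence of the values on all problems satisfying Assumption 3.2 (Theorem 4.6).
- For convex quadratic programs, multiplier methods need no Slater condition (Theorem 5.1). For general convex programs, the conclusions of [17] cannot be strengthened to convergence, and the Slater condition cannot be replaced by existence of a multiplier (Propositions 5.2 and 5.3).

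We do not treat the variational inequalities also considered in [17].

## 2. Fundamental analysis

This section bounds the length of descent paths whose steps are built from finitely many directions.

Let $\psi:\mathbb R^m\to\mathbb R$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Let $(e_j,\beta_j)$, $j\in\mathcal I$, be finitely many unit vectors in $\mathbb R^m\times\mathbb R$. *All constants in this section depend only on $\mu$, $L$, and these vectors.* For $j\in\mathcal I$ and $I\subseteq\mathcal I$, define

$$F_j(u)=\langle\nabla\psi(u),e_j\rangle+\beta_j,\qquad \Phi_I(u)=\max_{j\in I}|F_j(u)|,$$

with $\Phi_\emptyset=0$. These functions are $L$-Lipschitz.

**DEFINITION 2.1.** An *$I$-step* from $u$ to $u^+$ is a representation

$$u-u^+=\sum_{j\in I}t_je_j,\qquad t_j\ge0,$$

such that $F_j(u^+)\ge0$ whenever $t_j>0$, and the vectors $(e_j,\beta_j)$ with $t_j>0$ are linearly independent. Its *size* is $\sum_jt_j$. A *drift* is an arbitrary move from $u$ to $u^+$, and its size is $\|u-u^+\|$. An *$I$-path* is a finite sequence $u^0,\dots,u^N$ in which each transition is designated as an $I$-step or as a drift. We write $T$ for the total size of its steps and $D$ for the total size of its drifts.

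No transition moves the point farther than its size. The *decrease* of a step is $\delta=\psi(u)-\psi(u^+)+\sum_jt_j\beta_j$. By strong convexity,

$$\delta\ \ge\ \sum_jt_jF_j(u^+)+\frac\mu2\|u-u^+\|^2, \tag{2.1}$$

and every term on the right is nonnegative.

Call $I$ *consistent* if there is a $v_I\in\mathbb R^m$ with $\beta_j=-\langle v_I,e_j\rangle$ for all $j\in I$. Subsets of consistent sets are consistent. If $I$ is inconsistent, then $\inf_v\max_{j\in I}|\langle v,e_j\rangle+\beta_j|>0$, since this is the distance from a point to a subspace not containing it. Hence there is a $\tau\in(0,1]$ such that

$$\Phi_I(u)\le\tau\ \text{ for some }u\quad\Longrightarrow\quad I\text{ is consistent}. \tag{2.2}$$

On a consistent set, linear independence of the $(e_j,\beta_j)$ implies that of the $e_j$. Hence there is a $\kappa$ such that

$$\sum_{j\in J}t_j\le\kappa\Big\|\sum_{j\in J}t_je_j\Big\| \tag{2.3}$$

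whenever $J$ is consistent and the $(e_j,\beta_j)$, $j\in J$, are linearly independent.

Finally, call $I$ *$C$-stable* if every $I$-path satisfies

$$T\le C\,(\Phi_I(u^0)+D).$$

Drifts are what make an induction possible, because motion along directions outside a subset can be treated as a drift. The first lemma uses this device to discard the directions with small slope.

**LEMMA 2.2.** *For every $C_0\ge1$ there are $\epsilon,C_1>0$ with the following property. Let $I\subseteq\mathcal I$, and let $r:\mathbb R^m\to[0,\infty)$ be $L$-Lipschitz. Suppose that every $J\subseteq I$ satisfying $\Phi_J(u)<r(u)$ for some $u$ is $C_0$-stable. In an $I$-path, call a coefficient $t_j$ of a step starting at $u$ steep if $|F_j(u)|\ge\epsilon r(u)$, and let $S$ be the sum of all steep coefficients. Then*

$$T\le C_1\Big(D+S+\max_kr(u^k)\Big).$$

*Proof.* Let $\nu=|\mathcal I|$, $\sigma=\min\{1/2,\,1/(4LC_0)\}$, and $\epsilon=\sigma^\nu/3$. We divide the path into consecutive phases. For a given phase, let $\ell$ be the total size of its transitions, and let $D'$ and $S'$ be its contributions to $D$ and $S$.

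Suppose a phase starts at $u$. If $r(u)=0$, the phase consists of one transition. It is a drift or has only steep coefficients, so $\ell=D'+S'$.

Suppose $r(u)>0$. The $\nu+1$ intervals $(\sigma\rho,\rho]$ with $\rho=\sigma^lr(u)$, $l=0,\dots,\nu$, are disjoint. Fix one that contains none of the numbers $|F_j(u)|$, and set

$$J=\{j\in I:\ |F_j(u)|\le\sigma\rho\}.$$

Since $\Phi_J(u)\le\sigma\rho<r(u)$, the set $J$ is $C_0$-stable. End the phase as soon as its total size is at least $\rho/(2L)$, or when the path ends.

Each transition of the phase starts at a point $u'$ with $\|u'-u\|<\rho/(2L)$. Thus $r(u')\le\frac32r(u)$, and for $j\in I\setminus J$,

$$|F_j(u')|\ge\rho/2\ge\sigma^\nu r(u)/2\ge\epsilon r(u').$$

So all coefficients of the phase with index outside $J$ are steep.

Split each step $u'\to u^+$ of the phase into a drift from $u'$ to $u^++\sum_{j\in J}t_je_j$, followed by a $J$-step to $u^+$. The result is a $J$-path from $u$ with total drift at most $D'+S'$. Stability of $J$ gives

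$$\ell\le C_0\sigma\rho+(C_0+1)(D'+S').$$

If $\ell\ge\rho/(2L)$, then $C_0\sigma\rho\le\ell/2$, and so $\ell\le2(C_0+1)(D'+S')$. Otherwise the phase is the last one, and $\ell\le r(u)/(2L)$. Summing over the phases proves the lemma. ∎

**LEMMA 2.3.** *There is a $C_0\ge 1$ such that every consistent set is $C_0$-stable.*

*Proof.* There are finitely many sets, so it suffices to find a constant for each. We use induction on $|I|$, the empty set being trivial. Let $I$ be consistent and nonempty. If $J\subseteq I$ and $\Phi_J(u)<\Phi_I(u)$, then $J$ is a proper subset of $I$. By the induction hypothesis, Lemma 2.2 therefore applies with $r=\Phi_I$. It remains to bound $S$ and $\max_k\Phi_I(u^k)$.

Set $\Psi=\psi-\langle v_I,\cdot\rangle$, so that $F_j=\langle\nabla\Psi,e_j\rangle$ for $j\in I$. Let $V$ be the span of $\{e_j\}_{j\in I}$, let $\Pi(u)$ minimize $\Psi$ on $u+V$, and define

$$W(u)=\big(\Psi(u)-\Psi(\Pi(u))\big)^{1/2}.$$

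We claim that, for a constant $M$,

$$M^{-1}\Phi_I\le W\le M\Phi_I,\qquad W\text{ is }M\text{-Lipschitz}. \tag{2.4}$$

If $w$ is the orthogonal projection of $\nabla\Psi(u)$ onto $V$, then $\|w\|^2/(2L)\le W(u)^2\le\|w\|^2/(2\mu)$. Also $\Phi_I(u)=\max_{j\in I}|\langle w,e_j\rangle|$, and this expression is a norm on $V$. The first part of (2.4) follows.

For the second part, use smoothness, and then convexity together with $\nabla\Psi(\Pi(u))\perp V$:

$$\begin{aligned}\Psi(u+h)&\le\Psi(u)+\langle\nabla\Psi(u),h\rangle+\tfrac L2\|h\|^2,\\ \Psi(\Pi(u+h))&\ge\Psi(\Pi(u))+\langle\nabla\Psi(\Pi(u)),h\rangle.\end{aligned}$$

Subtracting, and using $\|u-\Pi(u)\|\le\sqrt{2/\mu}\,W(u)$, we get

$$W(u+h)^2\le W(u)^2+L\sqrt{2/\mu}\,W(u)\|h\|+\tfrac L2\|h\|^2\le\Big(W(u)+\frac{L}{\sqrt{2\mu}}\|h\|\Big)^2.$$

This proves (2.4).

Now take an $I$-step from $u$ to $u^+$. Since $\Pi(u)=\Pi(u^+)$, its decrease is

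$$\delta=\Psi(u)-\Psi(u^+)=W(u)^2-W(u^+)^2.$$

Hence $\omega=W(u)-W(u^+)$ is nonnegative, and $\delta\le2M\Phi_I(u)\,\omega$. Let $s$ be the sum of the steep coefficients of this step. By (2.3) and (2.1),

$$\begin{aligned}\epsilon\,\Phi_I(u)\,s&\le\sum_jt_j|F_j(u)|\le\sum_jt_jF_j(u^+)+L\kappa\|u-u^+\|^2\\&\le(1+2L\kappa/\mu)\,\delta\le2M(1+2L\kappa/\mu)\,\Phi_I(u)\,\omega.\end{aligned}$$

If $\Phi_I(u)>0$, this bounds $s$ by a constant multiple of $\omega$. If $\Phi_I(u)=0$, then $\delta=0$, and the step has size zero by (2.1) and (2.3).

Steps do not increase $W$, and drifts increase it by at most $MD$ in total. Thus both $\sum\omega$ and $\max_kW(u^k)$ are at most $W(u^0)+MD$. By (2.4), both $S$ and $\max_k\Phi_I(u^k)$ are bounded by a constant multiple of $\Phi_I(u^0)+D$. Lemma 2.2 completes the induction. ∎

We can now dispense with consistency.

**THEOREM 2.4.** *There is a constant $C$ such that every $\mathcal I$-path without drifts satisfies $T\le C(\Delta+\sqrt\Delta)$, where $\Delta$ is the sum of the decreases of its steps.*

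*Proof.* Consider one step. By (2.1), its coefficients with $F_j(u^+)>\tau$ sum to at most $\delta/\tau$. By (2.2), the indices of the remaining positive coefficients form a consistent set. Applying (2.3) to that set gives

$$\sum_jt_j\le\kappa\|u-u^+\|+(1+\kappa)\delta/\tau. \tag{2.5}$$

Fix a number $r\in(0,\tau]$. By (2.2) and Lemma 2.3, Lemma 2.2 applies to the constant function $r$, with $\epsilon$ and $C_1$ independent of $r$. We distinguish two kinds of steps.

If $\|u-u^+\|\le\epsilon r/(2L)$, each positive steep coefficient has $F_j(u^+)\ge\epsilon r/2$. By (2.1), these coefficients sum to at most $2\delta/(\epsilon r)$.

Otherwise,

$$\|u-u^+\|\le\frac{2L}{\epsilon r}\|u-u^+\|^2\le\frac{4L\delta}{\mu\epsilon r},$$

and (2.5) bounds the whole size of the step by a constant multiple of $\delta/r$.

Lemma 2.2 now gives $T\le C'(\Delta/r+r)$ with $C'$ independent of $r$. Take $r=\min\{\tau,\sqrt\Delta\}$, or let $r\downarrow0$ if $\Delta=0$. ∎

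## 3. Proximal minimization methods with arbitrary stepsizes

Very little is required of the distances in this section.

**ASSUMPTION 3.1.** *For each $i$ and each $s\in(a_i,b_i)$, the function $d_i(\cdot,s)$ is strictly convex and differentiable on $(a_i,b_i)$, with its minimum at $s$.*

We state the method through the optimality condition of (1.2).

**SEPARABLE PROXIMAL METHOD.**

1. **Initialization:** *Take $x^0\in\operatorname{int}B$.*
2. **Iteration:** *For $k=1,2,\dots$, choose any $\alpha^{k-1}\in\mathbb R^n_{++}$, and find $x^k\in\operatorname{int}B$ such that*

$$\gamma^k\in\partial f(x^k),\qquad\text{where}\quad\gamma_i^k=-\,d_i'(x_i^k,x_i^{k-1})/\alpha_i^{k-1}. \tag{3.1}$$

We call such a sequence a *run*. Conditions for the existence of runs are given in [17, Lemma 3.2]. Note that $f(x^k)$ is finite for $k\ge1$.

More generally, call a sequence in $B$ *conformal* if there are $\gamma^k\in\partial f(x^k)$, $k\ge1$, such that

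$$x_i^k\ne x_i^{k-1}\quad\Longrightarrow\quad\gamma_i^k(x_i^{k-1}-x_i^k)>0. \tag{3.2}$$

Every run is conformal. For a conformal sequence, the subgradient inequality gives

$$\pi_k\overset{\rm def}=\sum_{i=1}^n|\gamma_i^k|\,|x_i^k-x_i^{k-1}|\ \le\ f(x^{k-1})-f(x^k). \tag{3.3}$$

Our assumption on the objective is as follows.

**ASSUMPTION 3.2.** *The function $f$ has the form*

$$f(x)=\inf\{\psi(u)+z:\ (x,u,z)\in\mathcal P\}, \tag{3.4}$$

*where*

3.2.1. *$\mathcal P\subseteq\mathbb R^n\times\mathbb R^m\times\mathbb R$ is a polyhedron;*

3.2.2. *$\psi$ is closed, proper, and convex, and its domain is open; on that domain it is twice continuously differentiable with positive definite Hessian;*

3.2.3. *$\psi(u)+z$ attains a finite minimum $f^*$ on $\{(x,u,z)\in\mathcal P:x\in B\}$.*

For example, any function $\psi(Ex)+p(x)$, with $E$ an arbitrary matrix and $p$ polyhedral, has the form (3.4). This covers convex quadratics and logistic losses, with linear constraints or $\ell_1$ terms. Section 5 shows that duals of quadratic programs are covered too. The function $f$ itself need be neither smooth nor strictly convex, and its solution set may be unbounded.

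### 3.1. Convergence analysis

We first record some standard consequences of Assumption 3.2; compare [13].

**LEMMA 3.3.** *Let Assumption 3.2 hold, and let $\ell\ge f^*$. There are a compact convex set $U\subset\operatorname{dom}\psi$ and a constant $C_2$ with the following properties. For every $x\in B$ with $f(x)\le\ell$, the infimum in (3.4) is attained with $u\in U$, and some solution $x^*$ of (1.1) satisfies*

$$\|x-x^*\|\le C_2\sqrt{f(x)-f^*}. \tag{3.5}$$

*Proof.* Let $\mathcal P'$ be the projection of $\{(x,u,z)\in\mathcal P:x\in B\}$ onto the variables $(u,z)$. It is a polyhedron. By strict convexity, $\psi(u)+z$ has a unique minimizer $(u^*,z^*)$ on $\mathcal P'$. Its level sets on $\mathcal P'$ are therefore compact [4, Corollary 8.7.1]. Let $U$ be the projection onto $u$ of the level set at height $\ell+1$. Attainment follows by compactness.

Let $(u,z)$ attain the infimum for $x$, and put $\Delta=f(x)-f^*\le\ell-f^*$. Optimality of $(u^*,z^*)$ gives $\langle\nabla\psi(u^*),u-u^*\rangle+z-z^*\ge0$. Since $\psi$ is strongly convex and Lipschitz on $U$, we obtain $\|u-u^*\|=O(\sqrt\Delta)$, and then

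$$|z-z^*|\le\Delta+|\psi(u)-\psi(u^*)|=O(\sqrt\Delta).$$

Hoffman's theorem [11] bounds the distance to the solution set of a feasible linear system by a constant times the residual. Applying it to the system $(x,u,z)\in\mathcal P$, $x\in B$, $u=u^*$, $z=z^*$ yields (3.5). ∎

We also use the following interpolation theorem [18, Theorem 4]. Suppose finitely many triples $(u^k,w^k,h_k)$ satisfy

$$h_l-h_k-\langle w^k,u^l-u^k\rangle\ge\frac1{2\Lambda}\|w^l-w^k\|^2\qquad\text{for all }k,l. \tag{3.6}$$

Then some convex function on $\mathbb R^m$ with $\Lambda$-Lipschitz gradient has value $h_k$ and gradient $w^k$ at each $u^k$.

**THEOREM 3.4.** *Let Assumption 3.2 hold. For every $\ell\ge f^*$ there is a constant $C$ such that every conformal sequence with $f(x^0)\le\ell$ satisfies, for all $N$,*

$$\sum_{k=1}^N\|x^k-x^{k-1}\|\le C\big(\Delta+\sqrt\Delta\big),\qquad\Delta=f(x^0)-f(x^N). \tag{3.7}$$

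*Proof.* By (3.3), $f(x^k)\le\ell$ for all $k$. Let $(u^k,z^k)$, with $u^k\in U$, attain the infimum in (3.4) for $x^k$.

We first arrange for $\psi$ to satisfy the hypotheses of section 2. Choose $\mu,L_0>0$ so that the eigenvalues of $\nabla^2\psi$ on $U$ lie in $[2\mu,L_0]$. The values and gradients of $\psi-\frac\mu2\|\cdot\|^2$ at $u^0,\dots,u^N$ satisfy (3.6) with $\Lambda=L_0^2/\mu$. Hence $\psi$ agrees to first order at these points with a $\mu$-strongly convex function on $\mathbb R^m$ whose gradient is $(\Lambda+\mu)$-Lipschitz. We shall apply section 2 to this function. Its two constants do not depend on the sequence or on $N$.

Since $\gamma^k\in\partial f(x^k)$, the point $(x^k,u^k,z^k)$ minimizes $\psi(u)+z-\langle\gamma^k,x\rangle$ over $\mathcal P$. Therefore

$$\langle\nabla\psi(u^k),\eta\rangle+\zeta\ge\langle\gamma^k,\xi\rangle \tag{3.8}$$

for all $(\xi,\eta,\zeta)$ in the tangent cone to $\mathcal P$ at that point. Let $Q_k$ consist of the vectors in this tangent cone for which every nonzero $\xi_i$ has the sign of $x_i^{k-1}-x_i^k$. In particular, $\xi_i=0$ if that difference is zero. Then $Q_k$ is a polyhedral cone containing

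$$(x^{k-1}-x^k,\ u^{k-1}-u^k,\ z^{k-1}-z^k).$$

By (3.2) and (3.8), every $(\xi,\eta,\zeta)\in Q_k$ satisfies

$$\langle\nabla\psi(u^k),\eta\rangle+\zeta\ge0,\quad\text{with strict inequality if }\xi\ne0. \tag{3.9}$$

A polyhedron has finitely many tangent cones, and there are finitely many sign patterns. So only finitely many cones occur as $Q_k$, over all conformal sequences and all $k$. By (3.9), none of them contains a vector $(\xi,0,0)$ with $\xi\ne0$. By compactness of the unit sphere, there is a single constant $C_3$ such that

$$\|\xi\|\le C_3\|(\eta,\zeta)\|\qquad\text{on each of these cones}. \tag{3.10}$$

Project each of these cones onto the variables $(\eta,\zeta)$, and choose finitely many unit generators for each projection. Let $(e_j,\beta_j)$, $j\in\mathcal I$, list all the generators. By Carathéodory's theorem,

$$(u^{k-1}-u^k,\ z^{k-1}-z^k)=\sum_jt_j(e_j,\beta_j),\qquad t_j>0,$$

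for some linearly independent generators of the projection of $Q_k$. These generators satisfy $F_j(u^k)\ge0$ by (3.9).

Thus $u^0,\dots,u^N$ is an $\mathcal I$-path without drifts. Its $k$th step has decrease

$$\psi(u^{k-1})-\psi(u^k)+z^{k-1}-z^k=f(x^{k-1})-f(x^k).$$

By (3.10), $\|x^k-x^{k-1}\|$ is at most $C_3$ times the size of that step. Theorem 2.4 gives (3.7). ∎

**COROLLARY 3.5.** *Under Assumptions 3.1 and 3.2, every run has finite length and converges to a point $\bar x\in B$. Moreover, $\|x^k-\bar x\|=O\big(\sqrt{f(x^k)-f^*}\big)$.*

*Proof.* Apply Theorem 3.4 with $\ell=f(x^1)$ to the tail starting at $x^k$, $k\ge1$, and let $N\to\infty$. ∎

Only (3.2) was used. The distances may therefore change from one iteration to the next, and any set of coordinates may be held fixed in any iteration.

The relative error criterion of [17, (3.2)], with $\sigma<1$ and no absolute error term, is also covered. A step accepted by it is an exact step for stepsizes altered by factors in $[1/(1+\sigma),1/(1-\sigma)]$.

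## 4. Stepsize selection

Corollary 3.5 says nothing about where the limit lies or how fast it is approached. We now find the exact stepsize conditions for optimality and for a linear rate. The following assumption is in force throughout this section.

**ASSUMPTION 4.1.** *$B=\mathbb R^n_+$, and all coordinates use one distance $d$ satisfying Assumption 3.1. Furthermore,*

4.1.1. *$d'$ is continuous on $(0,\infty)^2$, and $d'(t,s)\to-\infty$ as $t\downarrow0$ for every $s>0$;*

4.1.2. *$\theta:(0,\infty)\to(0,\infty)$ is bounded away from zero on compact sets.*

A *$\theta$-run* is a run with $\alpha_i^k\ge\theta(x_i^k)$ for all $i$ and $k$.

### 4.1. Optimality of limit points

The decisive condition is

$$\lim_{t\downarrow0}\ \sup_{0<s\le t}\ \frac{d'(t,s)}{\theta(s)}=0. \tag{4.1}$$

It says that a negative subgradient component of fixed size pushes a coordinate a fixed distance away from the boundary in one step. Under [17, Assumption 2.1.4], the rule (1.3) satisfies (4.1). The next lemma adapts [17, Lemmas 2.4 and 2.5] to this weaker condition.

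**LEMMA 4.2.** *Suppose (4.1) holds. Let $\{x^k\}$ be a $\theta$-run for a closed proper convex $f$, and let $x^k\to_{\mathcal K}\bar x$ along an infinite index set $\mathcal K$. Then*

$$\gamma_i^k\to_{\mathcal K}0\ \text{ if }\bar x_i>0,\qquad\liminf_{k\in\mathcal K}\gamma_i^k\ge0\ \text{ if }\bar x_i=0. \tag{4.2}$$

*Moreover, $\{\gamma^k\}_{\mathcal K}$ is bounded, $\bar x$ solves (1.1), and $f(x^k)\to f(\bar x)$.*

*Proof.* The values $f(x^k)$ are nonincreasing and, since $f$ is closed, bounded below by $f(\bar x)$. So $\pi_k\to0$ by (3.3).

Suppose (4.2) fails for some $i$. Then along a subsequence, $|\gamma_i^k|\ge\zeta>0$, with $\gamma_i^k<0$ if $\bar x_i=0$. Along it, $|x_i^k-x_i^{k-1}|\le\pi_k/\zeta\to0$, and

$$\zeta\le|d'(x_i^k,x_i^{k-1})|/\theta(x_i^{k-1}).$$

If $\bar x_i>0$, the right side tends to zero by Assumption 4.1. If $\bar x_i=0$, then $x_i^{k-1}<x_i^k\to0$, and it tends to zero by (4.1). This contradiction proves (4.2).

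For $w\in\operatorname{dom}f\cap\operatorname{int}B$,

$$f(x^k)-f(w)\le\sum_i\gamma_i^k(x_i^k-w_i).$$

By (4.2), each term on the right has nonpositive upper limit along $\mathcal K$. Hence $f(\bar x)\le\lim_kf(x^k)\le f(w)$. This extends to any $w\in\operatorname{dom}f\cap B$ by applying it to $(1-\lambda)w+\lambda x^1$ and letting $\lambda\downarrow0$.

Finally, take $w=x^1$. Along $\mathcal K$, the sum is bounded below and each term is bounded above, so each term is bounded. This bounds $\gamma_i^k$ when $\bar x_i=0$. ∎

For the converse, we use a family of linear programs. Given $c_1>c_2>0$ and $c_4>c_3>0$, set

$$p=(c_1,c_2,c_3,-c_4),\qquad q=(c_2,c_1,-c_4,c_3),$$

$$f(x)=\max\{\langle p,x\rangle,\ \langle q,x\rangle,\ x_1+x_2+x_3+x_4-1\}. \tag{4.3}$$

On $\mathbb R^4_+$, this is the negative dual function of

$$\min\{y_3:\ y\text{ in the unit simplex of }\mathbb R^3,\ \ y_1p+y_2q+y_3(1,1,1,1)\ge0\}, \tag{4.4}$$

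which satisfies the Slater condition. The origin does not minimize $f$ on $\mathbb R^4_+$, because $f(0,0,\frac14,\frac14)<0=f(0)$. We shall use the identity

$$\langle p-q,x\rangle=(c_1-c_2)(x_1-x_2)+(c_3+c_4)(x_3-x_4). \tag{4.5}$$

**THEOREM 4.3.** *Under Assumption 4.1, the following are equivalent.*

(a) *Condition (4.1) holds.*

(b) *For every $n$ and every closed proper convex $f$, all limit points of all $\theta$-runs solve (1.1).*

(c) *For no function of the form (4.3) does a $\theta$-run converge to the origin.*

*Proof.* Lemma 4.2 shows that (a) implies (b), and (b) clearly implies (c). Suppose (a) fails. Then there is a $b>0$ such that

$$d'(t,s)\ge b\,\theta(s) \tag{4.6}$$

for pairs $0<s<t$ with $t$ arbitrarily small. Take $(c_1,c_2,c_3,c_4)=(b,b/2,b/2,b)$.

Write $t\ll s$ if $d'(t,s)\le-b\,\theta(s)$. This relation implies $t<s$. By Assumption 4.1.1, it holds for each fixed $s$ and all sufficiently small $t$.

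Let $v_0=w_0=t_0=1$. For $k=1,2,\dots$, choose positive numbers in the following order:

1. $v_k\ll w_{k-1}$, with $v_k\le2^{-k-2}$;
2. $w_k\ll v_{k-1}$, with $w_k\le v_k/4$;
3. a pair $(s,t)=(s_{k-1},t_k)$ satisfying (4.6), with $s_{k-1}<t_k\le v_k/8$, and so small that $s_{k-1}\ll t_{k-2}$ if $k\ge2$.

Define

$$x^k=(v_k,w_k,s_k,t_k),\quad\gamma^k=p\qquad(k\text{ odd}),$$

$$x^k=(w_k,v_k,t_k,s_k),\quad\gamma^k=q\qquad(k\text{ even}).$$

For $k\ge1$, every coordinate of $x^k$ is at most $v_k\le1/8$, so the third function in (4.3) is negative at $x^k$. On the other hand, $\langle\gamma^k,x^k\rangle\ge b(v_k-t_k)>0$. Since $v_k-w_k+3(s_k-t_k)>0$, identity (4.5) shows that $\langle\gamma^k,x^k\rangle$ is the maximum in (4.3). Thus $\gamma^k\in\partial f(x^k)$.

In passing from $x^{k-1}$ to $x^k$, three coordinates decrease:

$$w_{k-1}\to v_k,\qquad v_{k-1}\to w_k,\qquad t_{k-1}\to s_k.$$

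Each of these moves satisfies the relation $\ll$, and the corresponding component of $\gamma^k$ lies in $(0,b]$. The remaining coordinate increases from $s_{k-1}$ to $t_k$. This move satisfies (4.6), and the corresponding component of $\gamma^k$ is $-b$. In all four cases,

$$\alpha_i^{k-1}\overset{\rm def}=-\,d'(x_i^k,x_i^{k-1})/\gamma_i^k\ \ge\ \theta(x_i^{k-1}).$$

So $\{x^k\}$ is a $\theta$-run converging to the origin, and (c) fails. ∎

Convergence to a nonoptimal vertex is also known for long-step affine scaling [14]. In the present setting it does not require large or erratic stepsizes.

**PROPOSITION 4.4.** *Let $d'(t,s)=\log(t/s)$ and $\epsilon>0$. For some function (4.3) and some starting point, a run whose stepsizes have period two and take only the values $1$ and $1+\epsilon$ converges to the nonoptimal point $0$.*

*Proof.* Let $\lambda=\sqrt{1+\epsilon}$, $M=(\lambda+1)/(\lambda-1)$, and $(c_1,c_2,c_3,c_4)=(\lambda,1,M,\lambda M)$. Define $x_i^k=x_i^{k-1}\exp(-\alpha_i^{k-1}\gamma_i^k)$, where

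$$\gamma^k=p,\quad\alpha^{k-1}=(1,\lambda^2,\lambda^2,1)\qquad(k\text{ odd}),$$

$$\gamma^k=q,\quad\alpha^{k-1}=(\lambda^2,1,1,\lambda^2)\qquad(k\text{ even}).$$

Since $(\lambda^2-\lambda)M=\lambda+\lambda^2$, we have $x^{k+2}=e^{-\lambda-\lambda^2}x^k$.

Take $x^0=(\eta,\eta e^\nu,\eta^2,\eta^2)$ with $\nu=(\lambda^2-\lambda)/2$. Then $x_1^1/x_2^1=e^\nu$. For small $\eta>0$, the expression (4.5) is negative at $x^0$ and positive at $x^1$, and the third function in (4.3) is inactive at every $x^k$. By homogeneity, $\gamma^k\in\partial f(x^k)$ for all $k\ge1$. ∎

This run is the exponential method of multipliers for (4.4). Its primal iterates alternate between the infeasible points $(1,0,0)$ and $(0,1,0)$.

### 4.2. Linear convergence

To compare $\theta$ with the curvature of $d$, we need that curvature to describe $d'$ near the diagonal.

**ASSUMPTION 4.5.** *The derivative $d''(s,s)$ exists and is positive and continuous in $s$. There is a $K\ge 1$ such that*

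4.5.1. *$|d'(t,s)|\le K\,d''(s,s)\,|t-s|$ whenever $t\ge s/2$;*

4.5.2. *$|d'(t,s)|\ge K^{-1}d''(s,s)\,|t-s|$ whenever $s/2\le t\le s$.*

Write $\Delta_k=f(x^k)-f^*$. We say that the values converge *Q-linearly* if there is a $\rho<1$ such that $\Delta_{k+1}\le\rho\Delta_k$ for all $k\ge1$. The factor $\rho$ may depend on the run.

**THEOREM 4.6.** *Under Assumptions 4.1 and 4.5, the following are equivalent.*

(a) *$\liminf_{s\downarrow0}\theta(s)/d''(s,s)>0$.*

(b) *For every $n$ and every $f$ satisfying Assumption 3.2, the values of every $\theta$-run converge Q-linearly to $f^*$.*

*When these conditions hold, every such run converges R-linearly to a solution of (1.1).*

*Proof.* Assume (a). We use an error bound argument in the manner of [13]. The run is bounded by Corollary 3.5. Hence (a) and Assumptions 4.1.2 and 4.5 give a constant $K'$ such that

$$|\gamma_i^k|\le K'|x_i^k-x_i^{k-1}|\qquad\text{whenever }x_i^k\ge x_i^{k-1}/2.$$

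The squares of these components of $\gamma^k$ sum to at most $K'\pi_k$.

Let $x^*$ be the solution associated with $x^k$ by (3.5). For each remaining index $i$, we have $\gamma_i^k>0$ and $x_i^k-x_i^*\le x_i^k\le x_i^{k-1}-x_i^k$. Therefore

$$\Delta_k\le\langle\gamma^k,x^k-x^*\rangle\le\pi_k+C_2\sqrt{K'\pi_k\Delta_k}\le\big(1+\tfrac12K'C_2^2\big)\pi_k+\tfrac12\Delta_k.$$

By (3.3), $\Delta_k\le(2+K'C_2^2)(\Delta_{k-1}-\Delta_k)$ for $k\ge2$. This proves (b). The R-linear convergence of the iterates then follows from Corollary 3.5.

Now suppose that $\theta(s_j)/d''(s_j,s_j)\to0$ for some $s_j\downarrow0$. Take $n=1$ and $f(x)=x^2/2$. A step from $s_j$ with stepsize $\theta(s_j)$ leads to the point $t_j\in(0,s_j)$ that solves $|d'(t_j,s_j)|=\theta(s_j)t_j$. By Assumption 4.5.2 and the monotonicity of $d'(\cdot,s_j)$,

$$K^{-1}d''(s_j,s_j)\min\{s_j-t_j,\ s_j/2\}\le\theta(s_j)s_j.$$

Hence $t_j/s_j\to1$.

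From $t_j$, a $\theta$-run may move to $s_l$ for any sufficiently large $l$, because the required stepsize $|d'(s_l,t_j)|/s_l$ tends to infinity. Alternating these two kinds of steps gives a $\theta$-run with $\limsup\Delta_{k+1}/\Delta_k=1$. So (b) fails. ∎

### 4.3. Some examples of distances

Consider first a Bregman distance, $d'(t,s)=h'(t)-h'(s)$. Condition (4.1) is then equivalent to

$$\theta(s)/|h'(s)|\to\infty\qquad\text{as }s\downarrow0.$$

Sufficiency holds because $d'(t,s)\le|h'(s)|$ for small $t$. For necessity, choose $t$ with $h'(t)=h'(s)/2$. Assumption 4.5 holds if $h''$ is continuous, positive, and nonincreasing, and $h''(s/2)/h''(s)$ is bounded.

For a φ-divergence, $d'(t,s)=\varphi'(t/s)$ and $d''(s,s)=\varphi''(1)/s$. Here Assumption 4.5 follows from [17, Assumption 2.9], since $\varphi'(\xi)/(\xi-1)$ is then bounded on $[1/2,\infty)$ and bounded away from zero on $[1/2,1]$. If $\varphi'$ is bounded above, then (4.1) is equivalent to $\theta(s)\to\infty$; for necessity, take $t=2s$.

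The table lists the resulting thresholds, with all limits taken as $s\downarrow0$.

| Distance | $d'(t,s)$ | Optimality (Theorem 4.3) | Linear rate (Theorem 4.6) |
|---|---|---|---|
| Entropy | $\log(t/s)$ | $\theta(s)/\log(1/s)\to\infty$ | $\liminf s\theta(s)>0$ |
| Modified barrier | $1-s/t$ | $\theta(s)\to\infty$ | $\liminf s\theta(s)>0$ |
| Burg entropy | $1/s-1/t$ | $s\theta(s)\to\infty$ | $\liminf s^2\theta(s)>0$ |

## 5. Multiplier methods

Consider the convex program

$$\min\{g_0(y):\ y\in Y,\ \ g_i(y)\le0,\ i=1,\dots,n\}, \tag{5.1}$$

where the $g_i$ are finite convex functions and $Y$ is nonempty, closed, and convex. Write $g=(g_1,\dots,g_n)$ and $\mathcal L(y,x)=g_0(y)+\langle x,g(y)\rangle$. Let $f(x)=-\inf_{y\in Y}\mathcal L(y,x)$ for $x\ge0$, and $f(x)=+\infty$ otherwise.

Take $B\supseteq\mathbb R^n_+$ and distances satisfying Assumption 3.1. A *multiplier method* generates pairs $(y^k,x^k)$, with $x^k\in\operatorname{int}B$, that are saddle points over $Y\times\mathbb R^n_+$ of

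$$\mathcal L(y,x)-\sum_i\frac1{\alpha_i^{k-1}}\,d_i(x_i,x_i^{k-1}). \tag{5.2}$$

Eliminating $x$ gives the usual augmented Lagrangian form; see [17, section 3.2]. The saddle point conditions imply that $\{x^k\}$ is a run for $f$, and that

$$g(y^k)\le-\gamma^k,\qquad x_i^kg_i(y^k)=-x_i^k\gamma_i^k,\qquad\mathcal L(y^k,x^k)=-f(x^k). \tag{5.3}$$

The *classical method* has $B=\mathbb R^n$ and $d_i(t,s)=\frac12(t-s)^2$. For it, $y^k$ minimizes $\mathcal L(\cdot,x^k)$ on $Y$, and $x_i^k=\max\{0,\ x_i^{k-1}+\alpha_i^{k-1}g_i(y^k)\}$.

### 5.1. Linear constraints

Convex quadratic programs are the case $\chi=\frac12\|\cdot\|^2$ of the following result.

**THEOREM 5.1.** *Suppose $Y$ is polyhedral, $g(y)=Gy-b$, and $g_0(y)=\chi(Ey)+\langle c,y\rangle$. Let $\chi$ be finite and twice continuously differentiable, with positive definite Hessian and superlinear growth. Assume that (5.1) has a solution.*

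(i) *For every multiplier method and all positive penalty parameters, $\{x^k\}$ has finite length and converges.*

(ii) *Suppose, in addition, that either Assumption 4.1 and (4.1) hold and $\{x^k\}$ is a $\theta$-run, or the method is classical and $\inf_{i,k}\alpha_i^k>0$. Then the limit is a Lagrange multiplier, $\limsup_kg_i(y^k)\le0$ for all $i$, and $g_0(y^k)$ converges to the optimal value. In particular, every limit point of $\{y^k\}$ solves (5.1).*

*Proof.* Let $\sigma_Y$ be the support function of $Y$, which is polyhedral. Since $\chi$ is finite, Fenchel duality [4, Corollary 31.2.1] gives, for $x\ge0$,

$$f(x)=\min_u\big\{\chi^*(u)+\langle b,x\rangle+\sigma_Y(-E^{\mathsf T}u-c-G^{\mathsf T}x)\big\}.$$

The map $\nabla\chi$ is a diffeomorphism of the whole space, so $\psi=\chi^*$ satisfies Assumption 3.2.2. The constraints are polyhedral and $g_0$ is differentiable, so a Lagrange multiplier exists and there is no duality gap. Thus Assumption 3.2 holds, and (i) follows from Corollary 3.5.

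In the first case of (ii), Lemma 4.2 shows that the limit minimizes $f$, that $f(x^k)\to f^*$, that $\liminf\gamma_i^k\ge0$, and that $x_i^k\gamma_i^k\to0$. In the classical case, $\pi_k\ge(\inf\alpha_i^k)\|\gamma^k\|^2$, so $\gamma^k\to0$. The same four conclusions then follow from the subgradient inequality and the closedness of $f$. The assertions about $\{y^k\}$ now follow from (5.3). ∎

### 5.2. Two counterexamples

The last two results concern the classical method with penalty parameters at least $1$, so (1.3) holds. As in [6], we prescribe the iterates and then verify that they come from a convex problem.

The first example shows that quadratic constraints already invalidate Theorem 5.1(i).

**PROPOSITION 5.2.** *There is a convex program with quadratic objective and constraints, a unique solution, and a Slater point, on which the classical method with suitable $\alpha_i^k\ge1$ has a nonconvergent multiplier sequence.*

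*Proof.* Minimize $\frac12(y_1^2+y_2^2)-y_1-y_2-y_3$ over $\mathbb R^3$ subject to

$$y_1\le0,\qquad y_2\le0,\qquad y_3+y_1^2\le0,\qquad y_3+y_2^2\le0.$$

The origin is the unique solution, and $(-1,-1,-2)$ is a Slater point. With $\epsilon=10^{-k-1}$, set, for odd $k$,

$$y^k=(2\epsilon,\ \epsilon,\ -2\epsilon^2),\qquad x^k=\big(1-\tfrac{14}3\epsilon,\ 1-\tfrac53\epsilon,\ \tfrac23,\ \tfrac13\big).$$

For even $k\ge0$, use the same formulas with the interchanges $y_1\leftrightarrow y_2$, $x_1\leftrightarrow x_2$, and $x_3\leftrightarrow x_4$. Direct substitution gives $\nabla_y\mathcal L(y^k,x^k)=0$ and $x^k>0$. For odd $k$,

$$g(y^k)=(2\epsilon,\ \epsilon,\ 2\epsilon^2,\ -\epsilon^2),\qquad x^k-x^{k-1}=\big(12\epsilon,\ 45\epsilon,\ \tfrac13,\ -\tfrac13\big).$$

So the multiplier update holds with $\alpha^{k-1}=\big(6,\ 45,\ 1/(6\epsilon^2),\ 1/(3\epsilon^2)\big)$. The even case is symmetric. The sequence $\{x^k\}$ has two limit points. ∎

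With a common penalty parameter bounded away from zero, existence of a Lagrange multiplier is enough to make the primal limit points optimal [16]. With separate parameters it is not.

**PROPOSITION 5.3.** *There is a problem (5.1) with $Y\subset\mathbb R^4$ compact, a linear objective, three linear constraints, a unique solution, and a Lagrange multiplier, on which the classical method with suitable $\alpha_i^k\ge1$ converges to a feasible point that is not optimal.*

*Proof.* Let $R$ be large. Put $s_{-3}=R$ and $s_{k+1}=2s_k+2\sqrt{s_k}$. Let $\mathbf e_k$ be the coordinate vector of $\mathbb R^3$ whose index is congruent to $k$ modulo $3$. Define

$$\bar x^k=s_k\mathbf e_k+s_{k-1}\mathbf e_{k-1}+s_{k-2}\mathbf e_{k-2}\qquad(k\ge0),$$

$$\bar\gamma^k=s_{k-2}^{-1/2}\big(\mathbf e_{k-1}-(2+s_{k-2}^{-1/2})\,\mathbf e_{k-2}\big)\qquad(k\ge1).$$

Given $j\ge0$ and $k\ge1$, choose $l\equiv k\pmod3$ with $j\in\{l-1,l,l+1\}$. The component of $\bar x^j$ along $\mathbf e_{k-1}$ is $s_{l-1}$. Its component along $\mathbf e_{k-2}$ is $s_{l-2}$, unless $j=l+1$, in which case it is $s_{l+1}$. Hence

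$$\langle\bar\gamma^k,\bar x^j\rangle\le1-\Big(\sqrt{s_{l-2}/s_{k-2}}-1\Big)^2.$$

Equality holds unless $j=l+1$, and in that case the left side is smaller by at least $2s_{k-2}^{-1/2}(s_{l+1}-s_{l-2})$. Since $s_{i+3}\ge8s_i$ for all $i$, it follows that

$$\langle\bar\gamma^k,\bar x^k\rangle=1,\qquad\langle\bar\gamma^k,\bar x^j\rangle\le\tfrac23\quad\text{for }j\notin\{k-1,k\}. \tag{5.4}$$

Now set

$$x^k=\bar x^k+\sum_{j>k}\bar\gamma^j,\qquad\gamma^k=\bar\gamma^k-s_k^{-2}\mathbf e_k.$$

We have $\|\bar\gamma^k\|=O(s_{k-2}^{-1/2})$ and $\sum_j\|\bar\gamma^j\|=O(R^{-1/2})$, so $x^k>0$ for large $R$. Also,

$$x^{k-1}-x^k=\bar\gamma^k-(s_k-s_{k-3})\,\mathbf e_k.$$

Thus $x_i^k=x_i^{k-1}-\alpha_i^{k-1}\gamma_i^k$, where two of the stepsizes equal $1$ and the third equals $s_k^2(s_k-s_{k-3})\ge1$.

The numbers $\pi_k=\langle\gamma^k,x^{k-1}-x^k\rangle$ are positive, with sum $O(1/R)$. Define

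$$f_k=\tfrac12+\sum_{j>k}\pi_j,\qquad A_k(x)=f_k+\langle\gamma^k,x-x^k\rangle.$$

Then $A_k(x^k)=f_k$ and $A_k(x^{k-1})=f_{k-1}$. By (5.4), $\langle\gamma^k,x^k\rangle=1+O(1/s_{k-2})$. For $j\notin\{k-1,k\}$,

$$\langle\gamma^k,x^j\rangle\le\langle\bar\gamma^k,x^j\rangle\le\tfrac23+O(1/R),$$

uniformly in $j$ and $k$. For large $R$ we conclude that

$$A_k(x^j)\le f_j\quad\text{for all }j,k,\qquad-A_k(0)\ge\tfrac14,\qquad-A_k(0)\to\tfrac12. \tag{5.5}$$

Let $y^k=(-\gamma^k,-A_k(0))\in\mathbb R^4$, and let $Y$ be the closed convex hull of the origin and all the $y^k$. Consider

$$\min\{y_4:\ y\in Y,\ y_1\le0,\ y_2\le0,\ y_3\le0\}.$$

By (5.5), the origin is the unique minimizer of $y_4$ on all of $Y$. So it is the unique solution, and $x=0$ is a Lagrange multiplier.

We have $\mathcal L(y^k,x)=-A_k(x)$ and $\mathcal L(0,x)=0$. By (5.5) and $f_j>0$, the point $y^j$ minimizes $\mathcal L(\cdot,x^j)$ on $Y$ for each $j\ge1$. Since $g(y^k)=-\gamma^k$, the pairs $(y^k,x^k)$ are iterates of the classical method. Finally, $y^k\to(0,0,0,\frac12)$, which is feasible and not optimal. ∎

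## REFERENCES

[1] R. Andrews, J. Carpentier, and A. Taylor, *Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms*, arXiv:2506.22428, 2025.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods*, Math. Program., 137 (2013), pp. 91–129.

[3] A. Auslender, M. Teboulle, and S. Ben-Tiba, *Interior proximal and multiplier methods based on second order homogeneous kernels*, Math. Oper. Res., 24 (1999), pp. 645–668.

[4] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[5] A. Ben-Tal and M. Zibulevsky, *Penalty/barrier multiplier methods for convex programming problems*, SIAM J. Optim., 7 (1997), pp. 347–366.

[6] J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program., 195 (2022), pp. 553–603.

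[7] G. Chen and M. Teboulle, *Convergence analysis of a proximal-like minimization algorithm using Bregman functions*, SIAM J. Optim., 3 (1993), pp. 538–543.

[8] P. L. Combettes and B. C. Vũ, *Variable metric quasi-Fejér monotonicity*, Nonlinear Anal., 78 (2013), pp. 17–31.

[9] J. Eckstein, *Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming*, Math. Oper. Res., 18 (1993), pp. 202–226.

[10] C. S. Güntürk and N. T. Thao, *Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements*, arXiv:1901.07516, 2019.

[11] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[12] E. Laude, *All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization*, arXiv:2602.15710, 2026.

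[13] Z.-Q. Luo and P. Tseng, *On the convergence of the coordinate descent method for convex differentiable minimization*, J. Optim. Theory Appl., 72 (1992), pp. 7–35.

[14] W. F. Mascarenhas, *The affine scaling algorithm fails for stepsize 0.999*, SIAM J. Optim., 7 (1997), pp. 34–46.

[15] R. Meshulam, *On products of contractions*, Discrete Math., 154 (1996), pp. 307–310.

[16] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976), pp. 97–116.

[17] P. J. S. Silva, J. Eckstein, and C. Humes, Jr., *Rescaling and stepsize selection in proximal methods using separable generalized distances*, SIAM J. Optim., 12 (2001), pp. 238–261.

[18] A. B. Taylor, J. M. Hendrickx, and F. Glineur, *Smooth strongly convex interpolation and exact worst-case performance of first-order methods*, Math. Program., 161 (2017), pp. 307–345.

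[19] P. Tseng and D. P. Bertsekas, *On the convergence of the exponential multiplier method for convex programming*, Math. Programming, 60 (1993), pp. 1–19.

[20] P. Tseng and Z.-Q. Luo, *On the convergence of the affine-scaling algorithm*, Math. Programming, 56 (1992), pp. 301–319.
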